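# One Critical Value for Every Norm in Change Point Detection for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null distribution of a functional cusum statistic depends on the norm and on the long run covariance operator. We ask whether one scale parameter puts all norms and covariances under a common critical value. We prove that it does. After division by the root mean square norm of the limiting noise, Kolmogorov's distribution is least favourable in every separable Banach space and at every level up to 10%. The bound is attained exactly by noise of rank one. The proof rests on a maximal inequality for Banach space valued Brownian bridges and on a sharp bound for the density of an arbitrary Gaussian norm. As applications we obtain bootstrap-free tests for the $L^1$, $L^2$ and supremum norms, and a way to aggregate them.

## 1 Introduction

**Retrospective Change Point Detection.** Let $X_i=\mu_i+\epsilon_i$, $i=1,\dots,n$, be observations in a separable Banach space $E$. Their mean equals $\mu^{(1)}$ up to time $\lfloor ns^*\rfloor$, where $s^*\in(0,1)$, and $\mu^{(2)}$ afterwards. We want to test
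$$H_0:\mu^{(1)}=\mu^{(2)}\quad\text{vs}\quad H_1:\mu^{(1)}\ne\mu^{(2)}.$$

**Cusum Statistics and the Scale of a Norm.** With sums interpolated linearly, put
$$\mathbb U_n(s)=\frac1n\Big(\sum_{i=1}^{ns}X_i-s\sum_{i=1}^nX_i\Big),\qquad \hat T_n=\sqrt n\max_{s\in[0,1]}\|\mathbb U_n(s)\|.$$
Under $H_0$ and an invariance principle, $\hat T_n$ converges in distribution to $\sup_s\|\mathbb B(s)\|$ for an $E$-valued Brownian bridge $\mathbb B$.

Bastian (2025) compares the tests obtained from the $L^1$, $L^2$ and supremum norms, calibrating each by a bootstrap. His Remark 5.4 iv) advises against aggregating them, because no natural standardization of the statistics is available. This suggests two questions. Is there a standardization under which the critical values of all norms are comparable? If so, which norm and which covariance give the largest one?

**Literature Review.** Pivotal limits can be obtained by projecting on finitely many principal components (Berkes et al., 2009). Fully functional cusum statistics are not pivotal; see Kirch et al. (2026) for a recent account. They are calibrated by simulation from an estimated spectrum (Aue et al., 2018) or by resampling (Sharipov et al., 2016; Dette et al., 2020; Paparoditis et al., 2024). For relevant hypotheses in the supremum norm, Bastian (2026) studies self-normalization.

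The law of $\sup_s\|\mathbb B(s)\|$ is explicit for isotropic noise in Euclidean space (Kiefer, 1959). In general spaces one has Gaussian concentration, which loses too much at conventional levels. Already for the scalar bridge it bounds the 5% point by 2.09, while the true value is 1.358.

The closest sharp results known to us concern a single Gaussian vector $G$. Let $g$ be standard normal.

- Székely and Bakirov (2003) show that $\mathbb P(\|G\|^2>y)\le\mathbb P(g^2>y)$ for $y\ge1.54$, if the norm is Hilbertian and $\mathbb E\|G\|^2=1$.
- The S-inequality of Latała and Oleszkiewicz (1999) holds for every norm. It shows that the distribution functions of $\|G\|$ and $|g|$ cross at most once, but it does not locate the crossing when second moments are matched.

Neither result gives a sharp bound for the supremum of a bridge.

**Main Contributions.**

i) We show that Kolmogorov's distribution is least favourable among all norms and covariances, at all levels $\alpha\le0.1$, and we determine the cases of equality.

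ii) We bound the tail of $\sup_s\|\mathbb B(s)\|$ by an explicit expectation that involves one marginal only.

iii) We show that the density of any Gaussian norm with second moment one lies below the density of $|g|$ on $[1+\sqrt2,\infty)$.

iv) We derive change point tests for time series that use Kolmogorov's critical values, for single norms and for aggregates.

**Detailed Explanation of Contributions.** After a time change, the bridge exceeds a level when a Brownian motion leaves a convex cone. A path on the boundary of the cone can stay inside from then on only if it stays inside a supporting wedge, and for wedges this probability is explicit. This gives ii). For scalar paths, related ideas appear in the tangent approximation (Durbin, 1985) and in last exit formulas for moving boundaries (Salminen, 1988).

The resulting bound involves the density of $\|G\|$, so a tail comparison would not suffice. Ehrhard's inequality is a known source of density bounds (see, e.g., Vijaykumar, 2026), but it is not sharp for $|g|$. We therefore write a norm as the maximum of two one-sided convex functions, for which it is sharp in dimension one. A fourth moment inequality controls the overlap of the two halves, and this gives iii).

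**Structure of the Paper.** Section 2 states the Gaussian inequalities. Section 3 turns them into a test, and Section 4 compares and aggregates norms. All proofs are in Section 5.

## 2 Banach space valued Brownian bridges

Let $\mathbb W$ be a centered Brownian motion in $E$, and put $G=\mathbb W(1)$ and $\mathbb B(s)=\mathbb W(s)-s\mathbb W(1)$. For a continuous seminorm $N$ on $E$ define
$$m(N)^2=\mathbb E[N(G)^2],\qquad \sigma(N)^2=\sup\{\mathbb E[f(G)^2]:f\in E^*,\ |f|\le N\}.$$
We always assume $m(N)>0$, and we drop the argument when it is clear. Note that $\sigma\le m$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Kolmogorov's tail function is
$$K(x)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2},$$
and $k_\alpha$ denotes the solution of $K(k_\alpha)=\alpha$. Thus $k_{0.1}\approx1.224$, $k_{0.05}\approx1.358$ and $k_{0.01}\approx1.628$.

**Theorem 2.1.** *For every $x\ge1.22$,*
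$$\mathbb P\Big(\sup_{s\in[0,1]}N(\mathbb B(s))>xm\Big)\le\Big(1-\frac{1-\sigma/m}{500}\Big)K(x)\le K(x).$$
*If $N$ is a norm, the probability equals $K(x)$ if and only if $G$ is supported on a line.*

The two ingredients of the proof may be of independent interest.

**Theorem 2.2.** *For every $x>0$,*
$$\mathbb P\Big(\sup_{s\in[0,1]}N(\mathbb B(s))>x\Big)\le2\,\mathbb E\Big[\frac{N(G)}{\sqrt{N(G)^2-4x^2}}\,\mathbf 1\{N(G)>2x\}\Big].$$

**Theorem 2.3.** *Let $\kappa(r)=r^2-2r-1$. On $[1+\sqrt2,\infty)$, the variable $N(G)/m$ has a density bounded by*
$$2\varphi(r)\exp\big(-\kappa(r)(m/\sigma-1)\big)\le2\varphi(r).$$

**Remark 2.4.**

i) Some restriction on $x$ is necessary in Theorem 2.1. For the Euclidean norm on $\mathbb R^d$ and covariance $I_d/d$, the supremum tends to $1/2$ in probability as $d\to\infty$. So the inequality fails for each $x<1/2$. We do not claim that $1.22$ or $1/500$ is optimal.

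ii) For the standard scalar bridge, Theorem 2.2 gives $2e^{-2x^2}$, the leading term of $K(x)$. Its constant 2 therefore cannot be lowered.

iii) By a time change and scaling, Theorem 2.1 also bounds the crossing of a linear boundary. If $a,b>0$ and $\sqrt{ab}\ge1.22\,m$, then
$$\mathbb P\big(N(\mathbb W(t))>a+bt\text{ for some }t\ge0\big)\le K(\sqrt{ab}/m).$$

## 3 Change Point Detection: A Single Norm

**Assumption 3.1.** The errors $(\epsilon_i)$ are centered and strictly stationary, and the following hold.

- A1) They are strongly mixing.
- A2) The process $n^{-1/2}\sum_{i=1}^{ns}\epsilon_i$ converges weakly to $\mathbb W$ in $C([0,1],E)$.
- A3) The variables $n^{-1}\|\sum_{i=1}^n\epsilon_i\|^2$, $n\in\mathbb N$, are uniformly integrable.

Conditions for A2) are studied by Sharipov et al. (2016) for Hilbert spaces, by Dette et al. (2020) for $C([0,1])$ and by Bastian (2025) for $L^1$.

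Only the number $m(N)$ has to be estimated. We use differences of adjacent block sums, as Wu and Zhao (2007) do for scalar data. Let $l\to\infty$ with $l/n\to0$, put $\nu=\lfloor n/(2l)\rfloor$, and define
$$D_j=\frac1{\sqrt{2l}}\sum_{i=1}^l\big(X_{(2j-1)l+i}-X_{(2j-2)l+i}\big),\qquad \hat m(N)^2=\frac1\nu\sum_{j=1}^\nu N(D_j)^2.$$
With $\hat T_n(N)=\sqrt n\max_sN(\mathbb U_n(s))$, the test rejects if
$$\hat T_n(N)>k_\alpha\,\hat m(N).\tag{1}$$

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\alpha\le0.1$.*

1. *Under $H_0$, the rejection probability of (1) has a limit that is at most $\alpha$. The limit equals $\alpha$ if $G$ is supported on a line.*
2. *If $N(\mu^{(1)}-\mu^{(2)})>0$, the rejection probability tends to one.*

**Remark 3.3.** Let $G$ be a measurable Gaussian process on $[0,1]$ with standard deviation function $v$, and let $1\le p\le2$. Minkowski's inequality gives $m(\|\cdot\|_p)\le\|v\|_p$, with equality for $G=gv$. Hence, for $\alpha\le0.1$, the largest critical value of the $L^p$ statistic over all correlation functions is exactly $k_\alpha\|v\|_p$. For the $L^1$ test at the 5% level it is $k_{0.05}\int_0^1v(t)\,dt$.

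## 4 Norm Comparison and Aggregation

Let $q_{1-\alpha}(N)$ be the $(1-\alpha)$-quantile of $\sup_sN(\mathbb B(s))$. The next result answers the questions of the introduction.

**Corollary 4.1.** *For every $N$, every covariance and every $\alpha\le0.1$,*
$$0.48\le\frac{q_{1-\alpha}(N)}{m(N)}\le k_\alpha .$$
*The upper bound is attained, and the lower bound cannot be raised above $1/2$.*

The test (1) is conservative when the noise has many comparable components. The corollary limits this loss: at the 5% level, its critical value is asymptotically at most 2.83 times the exact one.

**Aggregation.** Let $N_1,\dots,N_J$ be continuous seminorms, for instance the $L^1$, $L^2$ and supremum norms on $C([0,1])$. The maximum of their standardized versions,
$$\hat N=\max_{j\le J}\frac{N_j}{\hat m(N_j)},$$
is again a seminorm. Since Theorem 2.1 holds for all seminorms, we can standardize once more and keep the same critical value. We reject if some $\hat m(N_j)$ vanishes or if
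$$\hat T_n(\hat N)>k_\alpha\,\hat m(\hat N).\tag{2}$$

**Theorem 4.2.** *Let Assumption 3.1 hold and let $\alpha\le0.1$. The test (2) has asymptotic level at most $\alpha$. It rejects whenever $\hat T_n(N_j)>\sqrt J\,k_\alpha\hat m(N_j)$ for some $j$. In particular, it is consistent if $N_j(\mu^{(1)}-\mu^{(2)})>0$ for some $j$.*

## 5 Proofs

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$ and $g$ is an independent standard normal variable.

### 5.1 Some Facts about Gaussian Measures

We use the following known results.

- **F1** (Ehrhard, 1983). If $h:\mathbb R^d\to\mathbb R$ is convex, then $\psi(t)=\Phi^{-1}(\mathbb P(h(Z)\le t))$ is concave. In particular, the distribution function of $h(Z)$ is log-concave.
- **F2** (Gaussian isoperimetry; Borell, 1975). If $h$ is 1-Lipschitz, then $\psi(t+u)\ge\psi(t)+u$ for $u\ge0$.
- **F3** (Latała and Oleszkiewicz, 1999). If $N$ is a continuous seminorm and $\mathbb P(N(G)\le t)=\mathbb P(|g|\le u)$, then $\mathbb P(N(G)\le ct)\ge\mathbb P(|g|\le cu)$ for $c\ge1$. The reverse inequality holds for $0<c\le1$.
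- **F4** (Poincaré inequality for even functions). If $h$ is even, then $\operatorname{Var}h(Z)\le\frac12\mathbb E|\nabla h(Z)|^2$. This follows from the Hermite expansion of $h$, which has no linear term.

**Reduction to polytopes.** By separability there are $f_1,f_2,\ldots\in E^*$ with $N^{(k)}=\max_{i\le k}|f_i|\uparrow N$. Then
$$m(N^{(k)})\uparrow m(N),\qquad\sigma(N^{(k)})\le\sigma(N),\qquad\sup_sN^{(k)}(\mathbb B(s))\uparrow\sup_sN(\mathbb B(s)).\tag{3}$$
The process $(f_i(\mathbb W))_{i\le k}$ is a linear image of a standard Brownian motion in some $\mathbb R^d$. We therefore first treat the *polyhedral case*, in which $\mathbb W$ is standard and
$$N(w)=\max_{i\le I}|\langle v_i,w\rangle|,$$
with nonzero and pairwise non-parallel vectors $v_i\in\mathbb R^d$. Put $\sigma_i=|v_i|$, so that $\sigma=\max_i\sigma_i$. For $r>0$ define
$$\rho_i(r)=\frac2{\sigma_i}\varphi\Big(\frac r{\sigma_i}\Big)\,\mathbb P\big(|\langle v_j,Z\rangle|\le r\text{ for all }j\ne i\ \big|\ \langle v_i,Z\rangle=r\big).$$
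These functions are continuous. Their sum $\rho=\sum_i\rho_i$ is the density of $N(Z)$, and $\sum_i\sigma_i\rho_i(r)$ is the Gaussian surface area of $\{N\le r\}$.

### 5.2 Theorem 2.2: The maximal inequality

For $u>0$ define
$$c(u)=\sum_{k\ge0}(-1)^k(2k+1)e^{-2k(k+1)u}=\prod_{k\ge1}(1-e^{-4ku})^3\in(0,1).$$
The second equality is Jacobi's identity. For fixed $x>0$ put
$$b_t=x(1+t),\qquad u_t=x^2(1+t),\qquad r_t=b_t/\sqrt t\ge2x .$$

**Lemma 5.1.** *In the polyhedral case,*
$$\mathbb P\big(\sup_sN(\mathbb B(s))>x\big)\le x\int_0^\infty\sum_ic(u_t/\sigma_i^2)\,\rho_i(r_t)\frac{dt}{\sqrt t}.\tag{4}$$
*Moreover,*
$$K(x)=x\int_0^\infty c(u_t)\,2\varphi(r_t)\frac{dt}{\sqrt t}.\tag{5}$$

*Proof.* The process $W_t=(1+t)\mathbb B(t/(1+t))$ is a standard Brownian motion. The left side of (4) is at most $\mathbb P(\tau<\infty)$, where $\tau=\inf\{t:N(W_t)\ge b_t\}$.

**Step 1: One wedge.** Let
$$\theta_i(t,z)=\sum_{k\in\mathbb Z}(-1)^k\exp\big(-2kx(kb_t-z)/\sigma_i^2\big).$$
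This function is smooth and even in $z$, and it solves $\partial_t\theta_i+\frac12\sigma_i^2\partial_z^2\theta_i=0$. Pairing the indices $k$ and $1-k$ shows that
$$\theta_i(t,\pm b_t)=0,\qquad|\partial_z\theta_i(t,\pm b_t)|=\frac{2x}{\sigma_i^2}\,c(u_t/\sigma_i^2)>0.\tag{6}$$
For $|z|<b_t$, the value $\theta_i(t,z)$ is the probability that $\langle v_i,W\rangle$, started from $z$ at time $t$, never meets the boundaries $\pm b$ (Doob, 1949; Anderson, 1960). In particular it lies in $(0,1]$.

Let $Y_i(t)=\theta_i(t,\langle v_i,W_t\rangle)$ if $|\langle v_i,W_t\rangle|<b_t$, and $Y_i(t)=0$ otherwise. By the Itô–Tanaka formula, $Y_i$ is a continuous semimartingale whose finite variation part is carried by $\{Y_i=0\}$. Its quadratic variation is bounded on bounded time intervals.

**Step 2: All wedges.** Put $Y=\min_iY_i$. Then $Y(\tau)=0$ on $\{\tau<\infty\}$. Also $Y(t)\to1$ almost surely, because $W_t=o(t)$. Tanaka's formula for a minimum gives
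$$dY=\sum_i\mathbf 1_{\Gamma_i}\,dY_i-dV,$$
where $V$ is nondecreasing and the predictable sets $\Gamma_i\subset\{Y_i=Y\}$ form a partition.

Define $\chi_\delta$ by $\chi_\delta(0)=\chi_\delta'(0)=0$ and $\chi_\delta''=\delta^{-1}\mathbf 1_{(0,\delta)}$. Apply the Itô–Tanaka formula to $\chi_\delta(Y)$ between $\tau\wedge T$ and $T$. The finite variation parts of the $Y_i$ do not contribute, since $\chi_\delta'(0)=0$. The contribution of $V$ is nonpositive. Hence
$$\mathbb E[\chi_\delta(Y(T));\tau\le T]\le\sum_i\frac{\sigma_i^2}{2\delta}\int_0^T\mathbb E\big[\partial_z\theta_i(t,\langle v_i,W_t\rangle)^2;\ 0<Y_i(t)<\delta,\ N(W_t)<b_t\big]\,dt.$$

Now let $\delta\downarrow0$. By (6), the condition $0<Y_i(t)<\delta$ confines $\langle v_i,W_t\rangle$ to two intervals of length $O(\delta)$ next to $\pm b_t$, uniformly in $t\le T$. There its density is bounded uniformly in $t$, because $b_t\ge x$.

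Condition on $\langle v_i,W_t\rangle=z$ and substitute $y=\theta_i(t,z)$. By dominated convergence, the $i$-th summand tends to
$$\frac{\sigma_i^2}2\int_0^T|\partial_z\theta_i(t,b_t)|\,\rho_i(r_t)\frac{dt}{\sqrt t}.$$
The left side tends to $\mathbb E[Y(T);\tau\le T]$. Inserting (6) and letting $T\to\infty$ proves (4).

**Step 3: The identity (5).** For $a,b>0$,
$$\int_0^\infty t^{-1/2}e^{-a^2/(2t)-b^2t/2}\,dt=\sqrt{2\pi}\,e^{-ab}/b .$$
Taking $a=x$ and $b=(2k+1)x$ gives
$$x\int_0^\infty e^{-2k(k+1)u_t}\,2\varphi(r_t)\frac{dt}{\sqrt t}=\frac{2e^{-2(k+1)^2x^2}}{2k+1}.$$
Multiply by $(-1)^k(2k+1)$ and sum over $k$. ∎

*Proof of Theorem 2.2.* In the polyhedral case, use $c\le1$ in (4) and substitute $t=e^{2y}$, so that $r_t=2x\cosh y$. The bound becomes
$$2x\int_{\mathbb R}\rho(2x\cosh y)\,e^y\,dy=2\int_{2x}^\infty\frac{r\rho(r)}{\sqrt{r^2-4x^2}}\,dr,$$
as claimed.

For general $N$, let $F_k$ and $F$ be the distribution functions of $N^{(k)}(G)$ and $N(G)$. Then $F_k\ge F$, and $F(x)>0$ because $0$ lies in the support of $G$. By log-concavity, $F_k'(r)\le x^{-1}\log(1/F(x))$ for $r\ge2x$. The singularity at $2x$ is therefore uniformly integrable, and (3) lets us pass to the limit. ∎

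### 5.3 Theorem 2.3: The density bound

Consider the polyhedral case. After scaling and rotating we may assume
$$\sigma=1,\qquad v_1=e_1,\qquad m=1+\eta\ \text{ with }\eta\ge0.\tag{7}$$
Then $N$ is 1-Lipschitz and $N(w)\ge|w_1|$. Define
$$N_+(w)=\min_{h\ge0}N(w+he_1),\qquad N_-(w)=N_+(-w),\qquad N_0(w)=\min_{h\in\mathbb R}N(w+he_1).$$
The function $N_+$ is convex and 1-Lipschitz. The function $N_0$ is a seminorm that does not depend on $w_1$.

Convexity of $N$ along lines gives $\max(N_+,N_-)=N$ and $\min(N_+,N_-)=N_0$. Since $Z$ is symmetric,
$$\operatorname{Law}N(Z)+\operatorname{Law}N_0(Z)=2\operatorname{Law}N_+(Z).\tag{8}$$
Also $N\ge\max(|w_1|,N_0)$, so
$$m^2-1\ge\mathbb E\big(N_0(Z)^2-g^2\big)_+ .\tag{9}$$

**Lemma 5.2.** *Under (7), $\ \mathbb E N_0(Z)^4\le2(m^2-1)+\frac92(m^2-1)^2$.*

*Proof.* Choose $a$ with $\mathbb EN_0(Z)^4=3a^4$. We may assume $a>0$. Consider
$$\Delta(q)=\mathbb P(N_0(Z)^4\le q)-\mathbb P(a^4g^4\le q).$$
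Its integral over $(0,\infty)$ is zero. By F3 it changes sign at most once, from negative to positive.

The function $h(q)=\mathbb E(\sqrt q-g^2)_+$ has derivative $\mathbb P(|g|<q^{1/4})/(2\sqrt q)$, which is decreasing. Therefore $\int h'\Delta\le0$, that is, $\mathbb Eh(N_0(Z)^4)\ge\mathbb Eh(a^4Z_1^4)$. Together with (9) and a computation in polar coordinates, this yields
$$m^2-1\ge y(a):=\mathbb E(a^2Z_1^2-g^2)_+=\frac2\pi\big(a+(a^2-1)\arctan a\big).$$
It remains to prove that $2y+\frac92y^2\ge3a^4$, where $y=y(a)$.

**Case $a\le3/4$.** We have $\mathbb E(t^2-g^2)_+=t^3\int_{-1}^1(1-z^2)\varphi(tz)\,dz$ for $t>0$, so $y(a)/a^3$ is decreasing. Its value at $3/4$ is $0.7069\ldots$, hence $y\ge0.7a^3$. By the arithmetic–geometric mean inequality and $\frac92\cdot0.7^4>1$,
$$y+y+\tfrac92y^2\ge3\big(\tfrac92y^4\big)^{1/3}\ge3a^4 .$$

**Case $a\ge3/4$.** Put $z=(a-1)/(a+1)$. Then $\arctan a=\pi/4+\arctan z$ and $z\arctan z\ge\pi z^2/4$. It follows that
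$$y\ge\frac{2a}\pi+\frac{a^2-1}2+\frac{(a-1)^2}2=a(a-\gamma),\qquad\gamma=1-\frac2\pi .$$
Consequently
$$a^{-1}\big(2y+\tfrac92y^2-3a^4\big)\ge\tfrac32a^3-9\gamma a^2+\big(2+\tfrac92\gamma^2\big)a-2\gamma .$$
The derivative of this cubic is at least $2-\frac{27}2\gamma^2>0$, and its value at $3/4$ is $0.012\ldots>0$. ∎

**Lemma 5.3.** *Under (7), $\ 2\,\mathbb EN_+(Z)^4\le\mathbb E(|g|+2\eta)^4$.*

*Proof.* F4 applied to $N^2$ gives $\mathbb EN(Z)^4\le m^4+2m^2$. By (8) and Lemma 5.2,
$$2\,\mathbb EN_+(Z)^4\le3+12\eta+28\eta^2+22\eta^3+5.5\eta^4 .$$
Since $\mathbb E|g|=\sqrt{2/\pi}$ and $\mathbb E|g|^3=2\sqrt{2/\pi}$,
$$\mathbb E(|g|+2\eta)^4\ge3+12.76\eta+24\eta^2+25.5\eta^3+16\eta^4 .$$
The second polynomial minus the first equals $\eta(0.76-4\eta+3.5\eta^2+10.5\eta^3)$. The tangent at $\eta=0.27$ shows that $3.5\eta^2+10.5\eta^3\ge4\eta-0.67$ on $[0,\infty)$. So the difference is nonnegative. ∎

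*Proof of Theorem 2.3.* Assume (7) and let $\psi(t)=\Phi^{-1}(\mathbb P(N_+(Z)\le t))$. This function is finite on $(0,\infty)$, and concave by F1. Take $r\ge1+\sqrt2$ such that $\psi$ is differentiable at $mr$, and put
$$\lambda=\psi'(mr),\qquad M=\lambda m,\qquad A=Mr-\psi(mr).$$
By F2, $\lambda\ge1$, so $M\ge m\ge1$. We claim that
$$A\le2(M-1).\tag{10}$$

To prove this we may assume $A\ge0$. Concavity gives $\psi(t)\le\lambda t-A$, so $\lambda N_+(Z)$ stochastically dominates $(g+A)_+$. Let $H(a)=(\mathbb E(|g|+a)^4)^{1/4}$ for $a\ge0$. By Lemma 5.3,
$$H(A)^4\le2\,\mathbb E(g+A)_+^4\le2\lambda^4\,\mathbb EN_+(Z)^4\le\lambda^4H(2m-2)^4 .$$

The function $t\mapsto H(2t-2)$ is convex on $[1,\infty)$. At $t=1$, the ratio of its derivative to its value is $\frac23\mathbb E|g|^3>1$. Hence $H(2t-2)/t$ is nondecreasing, and
$$H(A)\le\lambda H(2m-2)\le H(2M-2).$$
As $H$ is strictly increasing, (10) follows.

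By (10), $\psi(mr)\ge r+(r-2)(M-1)$. Using (8) and then $M\le e^{M-1}$, we obtain
$$m\rho(mr)\le2M\varphi(\psi(mr))\le2\varphi(r)e^{-\kappa(r)(M-1)}\le2\varphi(r)e^{-\kappa(r)\eta}.\tag{11}$$
Since $\rho$ is continuous, the outer inequality holds for every $r\ge1+\sqrt2$. This is the assertion in the polyhedral case. For general $N$, integrate it over open intervals and use (3) and the portmanteau theorem. ∎

### 5.4 Theorem 2.1: Kolmogorov's distribution is least favourable

Theorems 2.2 and 2.3 already give the bound $2e^{-2x^2}$. To reach $K(x)$ we must keep the factors $c$ in (4).

Assume the polyhedral case and (7), and let $x\ge1.22$. Apply (4) at the level $xm$ and compare with (5). It suffices to prove that for each $t>0$, with $u=u_t$ and $r=r_t\ge2.44$,
$$S:=m\sum_ic(um^2/\sigma_i^2)\,\rho_i(mr)\le\Big(1-\frac{1-1/m}{500}\Big)c(u)\,2\varphi(r).\tag{12}$$

**Step 1: Linearization.** We have $u\ge1.22^2$. The alternating series give $c(u)\ge1-3e^{-4u}\ge0.992$, and $0\le c'(a)\le12e^{-4a}$ for $a\ge1$. For $0<s\le1$ it follows that
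$$\Big|\frac d{ds}c(u/s^2)\Big|\le24us^{-3}e^{-4u/s^2}\le L:=24ue^{-4u}.$$
Taking $s=\sigma_i/m$, we find
$$S\le c(u)\,m\rho(mr)+L\Big(m\rho(mr)-\sum_i\sigma_i\rho_i(mr)\Big).\tag{13}$$

**Step 2: The surface area.** Let $R=mr$. A line parallel to $e_1$ on which $N_0<R$ meets the boundary of $\{N\le R\}$ in two points. Both have first coordinate in $[-R,R]$. Projecting the boundary along $e_1$ therefore gives
$$\sum_i\sigma_i\rho_i(R)\ge2\varphi(R)\,\mathbb P(N_0(Z)<R).$$
By (9), $\mathbb P(N_0(Z)\ge R)\le(m^2-1)/(R^2-1)\le(m^2-1)/4$. Moreover $\varphi(R)=\varphi(r)e^{-r^2(m^2-1)/2}$. Thus
$$\sum_i\sigma_i\rho_i(R)\ge2\varphi(r)\Big(1-\big(\tfrac{r^2}2+\tfrac14\big)(m^2-1)\Big)_+ .$$

Put $\omega=\min(1,1.2r^2\eta)$. If $\omega<1$, then $\eta\le0.14$ and so $m^2-1\le2.14\eta$. Since $r^2/2+1/4\le0.55r^2$, the surface area is at least $2\varphi(r)(1-\omega)$. The same bound is trivial if $\omega=1$. With (11) and (13) we obtain
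$$\frac S{2\varphi(r)}\le c(u)e^{-\kappa(r)\eta}+L\omega .$$

**Step 3: Comparison of the two terms.** The function $\eta\mapsto1-e^{-\kappa(r)\eta}$ is concave and increasing. Hence
$$\frac S{2\varphi(r)}\le c(u)-\omega(Q-L),\qquad Q:=0.992\big(1-e^{-\kappa(r)/(1.2r^2)}\big).$$
Here $Q$ increases with $r$, and $L$ decreases with $u$. Furthermore,
$$r^2=\frac{u^2}{u-x^2}\ge\frac{u^2}{u-1.22^2},$$
and the last expression decreases in $u$ on $(1.22^2,2.2]$. Evaluation at the endpoints gives the following bounds.

| Range of $u$ | $r$ at least | $L$ at most | $Q$ at least |
|---|---|---|---|
| $u\ge2.2$ | 2.44 | 0.0080 | 0.0101 |
| $1.9\le u\le2.2$ | 2.6 | 0.023 | 0.066 |
| $1.22^2<u\le1.9$ | 2.9 | 0.093 | 0.14 |

In every case $Q-L\ge1/500$. Since $\omega\ge\min(1,\eta)\ge1-1/m$ and $c(u)\le1$, this proves (12). The inequality for general $N$ follows from (3).

**Step 4: Equality.** If $G$ is supported on a line, then $N(\mathbb B)/m$ is the absolute value of a standard scalar bridge, so equality holds.

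Conversely, equality forces $\sigma=m$. By weak* compactness there is an $f$ with $|f|\le N$ and $\mathbb Ef(G)^2=m^2$. Then $N=|f|$ on the support of $G$, which is a closed subspace. If $N$ is a norm, this subspace is a line. ∎

### 5.5 Theorem 3.2

Suppose that $H_0$ holds. The $D_j$ are identically distributed, and A2) implies that $D_1$ converges weakly to $G$.

Fix $C>0$. By A1), the covariance of $N(D_i)^2\wedge C$ and $N(D_j)^2\wedge C$ tends to zero uniformly over $|i-j|\ge2$. As $\nu\to\infty$, the average of these truncated variables converges in probability to $\mathbb E[N(G)^2\wedge C]$. By A3), the expected truncation error tends to zero as $C\to\infty$, uniformly in $n$. Hence $\hat m(N)\to m(N)$ in probability.

By A2), $\hat T_n(N)/\hat m(N)$ converges weakly to $\sup_sN(\mathbb B(s))/m$. The distribution function of this limit is log-concave and positive on $(0,\infty)$, so it is continuous there. Since $k_\alpha>1.22$, Theorem 2.1 proves the first assertion.

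Under the alternative, $\hat T_n(N)/\sqrt n\to s^*(1-s^*)N(\mu^{(1)}-\mu^{(2)})$ in probability. The change affects at most one $D_j$, by a term of norm $O(\sqrt l)$. Therefore $\hat m(N)=O_{\mathbb P}(\sqrt l)=o_{\mathbb P}(\sqrt n)$, and the second assertion follows. ∎

### 5.6 Corollary 4.1 and Theorem 4.2

*Proof of Corollary 4.1.* The upper bound and its attainment follow from Theorem 2.1.

For the lower bound, let $a$ be the $0.9$-quantile of $N(G)$ and let $z=\Phi^{-1}(0.95)$. As $\mathbb B(1/2)$ has the law of $G/2$, we have $q_{1-\alpha}(N)\ge a/2$. By F3, $\mathbb P(N(G)>ta)\le\mathbb P(|g|>tz)$ for $t\ge1$. Thus
$$m^2\le a^2\big(1+\mathbb E(g^2/z^2-1)_+\big)\le1.063\,a^2,$$
which gives $q_{1-\alpha}(N)\ge0.48\,m$. The last claim follows from Remark 2.4 i). ∎

*Proof of Theorem 4.2.* Put $N=\max_jN_j/m(N_j)$. Under $H_0$, every $\hat m(N_j)$ is consistent. For each $\delta>0$ we therefore have $(1-\delta)N\le\hat N\le(1+\delta)N$ on all of $E$, with probability tending to one. So $\hat T_n(\hat N)/\hat m(\hat N)$ and $\hat T_n(N)/\hat m(N)$ have the same weak limit, and the level follows from Theorem 3.2.

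Finally, $\hat N^2\le\sum_jN_j^2/\hat m(N_j)^2$ implies $\hat m(\hat N)\le\sqrt J$. This gives the stated sufficient condition for rejection. Consistency then follows as in Section 5.5. ∎
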